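# The Price of Replacing States with Belief Samples in Asymmetric Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric reinforcement learning shows the latent state to the learner during training and hides it from the deployed policy. Baisero and Amato conjectured that this state acts as a random feature of the history, and that any other state sampled from the belief would serve equally well. We determine the statistical cost of that substitution. For stationary POMDPs with $S$ states, $A$ actions, $O$ observations and horizon $H$, finding an $\varepsilon$-optimal policy takes $\tilde\Theta(S^2AO/\varepsilon^2)$ episodes with true states and $\tilde\Theta(HS^2AO/\varepsilon^2)$ episodes with belief samples. Up to logarithms, the price is exactly the horizon. Our algorithm turns belief samples into calibrated linear features and needs no observability assumption. In factored POMDPs the price becomes exponential, even if the learner is given the exact belief. In finite POMDPs, sampling pairs of consecutive states restores the true-state rate. What belief samples lack is therefore the coupling between one state and the next.

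## 1 Introduction

An agent trained in a simulator can be shown more than it will see after deployment. Asymmetric actor-critic methods use this freedom by giving the latent state to the critic, while the actor receives only the history of actions and observations [21]. Baisero and Amato [3] showed that a critic which receives both history and state leaves the policy gradient unbiased.

They then asked why the state should help at all. Under their *state-as-information* interpretation, it supplies knowledge that the history lacks. Under their *state-as-a-feature* interpretation, it is a random realization of the belief, which is a function of the history. They conjectured that the second is correct, and in particular that a fresh sample from the belief could replace the true state.

The conjecture is plausible because the true state and a belief sample have the same joint law with the history. It also has practical content. If it holds, a good filter is as valuable for training as access to the state, and the benefit of asymmetry is a matter of representation alone.

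In this work, we compare the best possible learners under each kind of signal:

- (a) we prove that belief samples cost every learner a factor of $H$ more episodes than true states, in the worst case and up to logarithms;
- (b) we give a learner which loses no more than that factor, and thus has the optimal dependence on all five parameters;
- (c) we show that the loss disappears if consecutive states are sampled in pairs;
- (d) we show that in factored POMDPs the loss is exponential, even with exact beliefs.

| Training signal | Finite POMDPs | Factored POMDPs with $d$ bits |
|---|---|---|
| True states | $\tilde\Theta(S^2AO/\varepsilon^2)$ | $\tilde O(d/\varepsilon^2)$ |
| Belief samples | $\tilde\Theta(HS^2AO/\varepsilon^2)$ | $2^{\Omega(d)}/H$ for $\varepsilon=1/8$ |

Returns are normalized to $[0,1]$. The finite lower bounds assume that $S$ and $H$ exceed a polylogarithmic threshold. All bounds count episodes, and we make no claim of computational efficiency.

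## 2 Related Work

Pinto et al. [21] introduced state critics for image-based control, and Nguyen et al. [20] trained history representations to reconstruct beliefs. Lambrechts et al. [17] showed that a state input removes an aliasing term from finite-time actor-critic bounds. Ebi et al. [7] extended the unbiasedness result of [3] to other state-dependent signals.

Lee et al. [18] proved that seeing true states in hindsight makes finite POMDPs learnable from polynomially many episodes, and Cai et al. [4] studied the computational side. Other work considers repeated observations in hindsight [11] and access to part of the state [22]. None of these gives rates for belief samples. Our true-state bounds use standard tools and serve as the benchmark.

A belief sample can be viewed as the outcome of a test that reveals the state, so the theory of predictive state representations already suggests polynomial learnability. The sharpest general bound we know is that of Chen, Bai and Mei [5]. With rank $S$, log-covering number $\tilde O(S^2AO)$, and its other parameters equal to one, it reads $\tilde O(H^2S^3A^2O/\varepsilon^2)$. Our rate is smaller by a factor of $HSA$ and has a matching lower bound.

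Our algorithm uses defensive forecasting, due to Levin [19] and to Vovk, Takemura and Shafer [23], in its supermartingale form [6]. Forecasts that are both accurate and calibrated are also the subject of [9], and regression with noisy state estimates is treated by instrumental variables in [12]. Our lower bounds build on combination locks [15], parity tests for equality, and the zero-sum masks of private computation [2, 8].

## 3 Background

In this section, we define the control problem and the training signals that we compare.

**Notation.** We write $\Delta\mathcal X$ for the distributions on $\mathcal X$, identify a sampled element with its indicator vector when convenient, and set $\|v\|_Z^2=v^\top Zv$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Throughout, $\varepsilon\le 1/2$ and $\iota=\log(SAOH/\varepsilon)$.

### 3.1 POMDPs

A POMDP has state, action and observation sets $\mathcal S,\mathcal A,\mathcal O$ of sizes $S,A,O$, an initial distribution $b_0$, a reward $R(s,a)\in[0,1]$, and a stationary kernel $P(o,s'\mid s,a)$. As in [3], the observation may depend on the whole transition. We write $P_a$ for the $S\times SO$ stochastic matrix of action $a$.

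The history is $h_t=(a_0,o_0,\dots,a_{t-1},o_{t-1})$, and the belief $b(h_t)$ is the conditional law of $s_t$ given $h_t$. A policy maps histories to action distributions. We use a finite horizon, and define its value as

$$J_P(\pi)=\frac1H\,\mathbb E_P^\pi\sum_{t=0}^{H-1}R(s_t,a_t).$$

### 3.2 Privileged Signals

The learner knows everything except $P$. It plays $K$ episodes, sees the observations and rewards, and receives one of the following signals at every step.

- **State:** the true state $s_t$.
- **Sample:** a state $\tilde s_t\sim b(h_t)$, drawn with fresh randomness.
- **Pair:** a pair $(\tilde s_t,\tilde s_t')$, drawn with fresh randomness from the law of $(s_t,s_{t+1})$ given $h_{t+1}$.
- **Belief:** the vector $b(h_t)$.

It then outputs a policy $\hat\pi$ which uses histories only. Let $N_{\rm state}$ be the least $K$ for which some learner guarantees

$$\mathbb E\big[\max_\pi J_P(\pi)-J_P(\hat\pi)\big]\le\varepsilon$$

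on every POMDP of the given size. Define $N_{\rm sample}$, $N_{\rm pair}$ and $N_{\rm belief}$ likewise.

Our learners ignore realized rewards and read the signals only after each episode. Our lower bounds allow the signals to be read immediately, and in their instances the rewards are determined by the observations. Since the last three signals are generated from the history, conditioning on them does not change the law $b(h_t)$ of the true state.

## 4 Theory of Belief Samples

In this section, we prove the lower bounds for finite POMDPs.

**Theorem 4.1.** *There are absolute constants $c_0,C_0>0$ such that, if $A,O\ge2$, $\varepsilon\le c_0$ and $\min(S,H)\ge C_0\iota^6$, then*

$$N_{\rm sample}\gtrsim\frac{HS^2AO}{\iota^{13}\varepsilon^2},\qquad N_{\rm state}\gtrsim\frac{S^2AO}{\iota^{4}\varepsilon^2}.$$

We prove the first bound here and the second in Appendix A.1.

Informally, the agent must relay a hidden sign through a long series of choices. A correct choice preserves the sign and adds a bias of about $\varepsilon/H$. A wrong choice replaces it with a fair sign. True states show which choice copies the sign, whereas belief samples show only its bias. That bias is large only after a long run of correct choices, and the learner cannot produce such a run until it has resolved biases of about $\varepsilon/H$.

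### 4.1 The Relay POMDP

Let $\ell=\lfloor\log_2A\rfloor$. Map the actions onto $\{0,1\}^\ell$ and identify each with its image. Fix $6\ell$ parity functions $\chi_\lambda$ on $\{0,1\}^\ell$ such that any two distinct strings are separated by at least a quarter of them. Random parities have this property with positive probability, by Hoeffding's inequality and $2^\ell e^{-3\ell/4}<1$.

Let $p$ be the largest integer such that $48\ell L2^p+2\le S$, where $L=2p+\ell+2$, and let $B=\lfloor H/L\rfloor$. A *query* is a tuple

$$q=(i,a,o,j)\in\{0,1\}^p\times\{0,1\}^\ell\times\mathcal O\times\{0,1\}^p.$$

We have $L\lesssim\iota$, and the number $Q$ of queries satisfies $S^2AO/\iota^4\lesssim Q\le S^2AO$.

A *secret* $\sigma$ assigns a value in $\{0,1,\bot\}$ to each query. The hard instance takes $\sigma$ uniformly from $\{0,1\}^Q$, and $\bot$ is used only in the analysis. Set $\eta=2000\varepsilon/B$.

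The state carries a hidden sign $x\in\{\pm1\}$, which is initially fair. Time is divided into *blocks* of $L$ steps, each with four stages.

1. **Request** ($p+\ell$ steps). The environment emits fair bits forming $i\in\{0,1\}^p$ and $\bar a\in\{0,1\}^\ell$. It stores $i$ in a register. It also draws a hidden uniform $\lambda$ and accumulates $\chi_\lambda(\bar a)$.
2. **Transfer** (one step). The agent plays $a$, and the check *passes* if $\chi_\lambda(a)=\chi_\lambda(\bar a)$. The environment draws uniform $o$ and $j$, emits $o$, and replaces $x$ by two signs $(x_0,x_1)$. If the check passes and $c=\sigma(i,a,o,j)$, then $x_c$ equals $+1$ with probability $\eta$ and $x$ otherwise. Every other $x_c$ is a fresh fair sign. The register is overwritten by $j$, and $\lambda$ and the parity are erased.
3. **Announcement** ($p$ steps). The environment emits the bits of $j$.
4. **Answer** (one step). The first bit $c$ of the action selects the new sign $x=x_c$. With probability $1/B$ the process *stops* in an absorbing state labelled $x$. The observation says whether it has stopped.

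An absorbing state emits its label. The reward is $1$ in absorbing state $+1$ and $0$ elsewhere. The phase, register, index $\lambda$, parity and two signs take at most $48\ell L2^p$ values, so this is a stationary POMDP with at most $S$ states.

We call $(i,\bar a,o,j)$ the *requested query* of the block. It is uniform given everything before the block. The block is *perfect* if $a=\bar a$ and $c=\sigma(i,\bar a,o,j)$.

In block $m$, let $q_m=(i,a,o,j)$, let $c_m$ be the answer, and let $\kappa_m$ be the fraction of indices $\lambda$ for which the check passes. Define

$$g_m=\kappa_m\mathbf 1[c_m=\sigma(q_m)],\qquad \mu_0=0,\qquad \mu_m=g_m\big(\eta+(1-\eta)\mu_{m-1}\big).\tag{1}$$

Then $g_m=1$ in a perfect block and $g_m\le3/4$ in any other.

**Lemma 4.2.** *Given the history, the following hold.*

1. *After block $m$, until the next transfer or the emission of the label, $x$ has mean $\mu_m$ and is independent of the rest of the state.*
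2. *Between the transfer and the answer of block $m$, the register $j$ is uniform among strings consistent with the announced bits. Given $j$, the two signs are independent, and $x_c$ has mean*
$$\kappa_m\big(\eta+(1-\eta)\mu_{m-1}\big)\mathbf 1[c=\sigma(i,a,o,j)].$$

*Proof.* Until the label is emitted, the observations and all state components other than the signs are generated without reading the signs or $\sigma$. At a transfer, $\lambda$ is therefore uniform and independent of $x$ given the history. Averaging over $\lambda$ gives the means in (2), and independence holds because at least one of the two signs is always fresh. Selecting $x_c$ gives (1), and induction on $m$ completes the proof. ∎

### 4.2 Long Perfect Runs Are Unlikely

Fix a learner which uses belief samples for $K$ episodes, where

$$K+1\le c_1HS^2AO/(\iota^{13}\varepsilon^2)$$

and $c_1$ is a small absolute constant. Append one episode in which its output policy is run, and let $n=(K+1)H$.

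The *transcript* lists the learner's random seed and then all actions, observations and belief samples in order. Within each sample, we list the signs last. A symbol is *informative* if it is the first emission of an absorbing label in its episode, or a sampled sign that precedes any such emission.

By Lemma 4.2, every other symbol has a conditional law, given the preceding symbols, that does not depend on $\sigma$. Informative symbols have the conditional means given in that lemma. These lie in $[0,(B+1)\eta]\subseteq[0,1/4]$.

**Lemma 4.3.** *Let $\mathbb P,\mathbb P'$ be the laws of the transcript up to a fixed time under two secrets. Let $m_j,m_j'$ be the conditional means of the informative symbols. If $\sum_j(m_j-m_j')^2\le v$ on an event $E$, then for every $\alpha>1$,*

$$\mathbb P(E)\le e^{\alpha v}\,\mathbb P'(E)^{1-1/\alpha}.$$

*Proof.* The likelihood ratio is $\Lambda=\prod_j(1+\xi_j)$, where $\xi_j=(m_j-m_j')x/(1+m_j'x)$ when the $j$th informative symbol is $x$. Under $\mathbb P'$, the variable $\xi_j$ is conditionally centered, and $|\xi_j|\le\frac43|m_j-m_j'|$. By Hoeffding's lemma,

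$$\mathbb E'\exp\Big(\alpha\sum_j\xi_j-\alpha^2\sum_j(m_j-m_j')^2\Big)\le1.$$

Hence $\mathbb E'[\Lambda^\alpha\mathbf 1_E]\le e^{\alpha^2v}$, and Hölder's inequality gives the claim. ∎

**Lemma 4.4.** *Let $k=\lceil\log(20e^2n)/\log(4/3)\rceil\lesssim\iota$. With probability at least $19/20$ over the secret and the transcript, none of the $K+1$ episodes contains $k$ consecutive perfect blocks.*

*Proof.* Fix an episode and a window $W$ of $k$ consecutive blocks in it. There are at most $n$ choices. Let $F$ be the event that $W$ is the first run of $k$ perfect blocks in the transcript. It suffices to prove $\Pr(F)\le e^2(3/4)^k$. Cut the transcript immediately after the last answer of $W$.

*Biases are small.* On $F$, any $r$ consecutive blocks of an episode that precede the last block of $W$ include at least $\lfloor r/k\rfloor$ imperfect ones. The product of their coefficients $g_m$ is at most $(3/4)^{\lfloor r/k\rfloor}$, and

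$$\sum_{r\ge0}(3/4)^{\lfloor r/k\rfloor}=4k.\tag{2}$$

Unrolling (1) shows that every informative symbol in the cut transcript has mean at most $\nu=4k\eta$.

*Most queries have rarely been seen.* A belief sample drawn between a transfer and its answer *touches* the query $(i,a,o,\tilde j)$, where $\tilde j$ is the sampled register. The last such sample in block $m$ touches $q_m$. There are at most $n$ touches in total.

At the start of a block of $W$, call a query *stale* if it has been touched more than $D=8n/Q$ times, or was requested earlier in $W$. At most $Q/8+k\le Q/4$ queries are stale.

Partition $F$ according to the set $I\subseteq W$ of blocks whose requests are not stale, and the values $(u_m)_{m\in I}$ of those requests. These values are distinct. Fix one part $E$, and let $U=\{u_m:m\in I\}$. On $E$, the number of touches of $U$ is at most $M=k(D+kL)$.

*Erasing these secrets changes little.* Let $\sigma'$ equal $\bot$ on $U$ and $\sigma$ elsewhere. Evaluate (1) under both secrets on a transcript in $E$, and let $\delta_m=\mu_m-\mu_m'\ge0$. For the blocks preceding the last block of $W$,

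$$\delta_m\le g_m\delta_{m-1}+\nu\,\mathbf 1[q_m\in U].$$

By (2), the sum of these $\delta_m$ over all episodes is at most $4k\nu M$.

In a sample touching $U$, each of the two means changes by at most $\nu$. Every other mean changes by at most the $\delta_m$ of the preceding block, and each $\delta_m$ is charged at most $2L$ times. No change exceeds $\nu$. The squared changes therefore sum to at most

$$\nu\,(2\nu M+8Lk\nu M)\le v:=10Lk\nu^2M.$$

Take $\alpha=k\log(2Q)\lesssim\iota^2$. Since $\eta\lesssim\varepsilon\iota/H$,

$$\alpha v\lesssim\iota^7\eta^2\Big(\frac nQ+\iota^2\Big)\lesssim\frac{\iota^{13}\varepsilon^2(K+1)}{HS^2AO}+\frac{\iota^{11}\varepsilon^2}{H^2}.$$

Thus $\alpha v\le1$ when $c_1$ is small and $C_0$ is large.

*Erased secrets can only be guessed.* Under $\sigma'$, each block requests a specified query with conditional probability at most $1/Q$, and a stale query with conditional probability at most $1/4$. The transcript is also independent of the fair bits $(\sigma(u))_{u\in U}$, all of which must be answered correctly on $E$. Hence

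$$\mathbb E_\sigma\,\mathbb P_{\sigma'}(E)\le p_I:=(2Q)^{-|I|}\,4^{-(k-|I|)}.$$

Since $p_I\ge(2Q)^{-k}$, we have $p_I^{-1/\alpha}\le e$. Lemma 4.3 and Jensen's inequality give $\mathbb E_\sigma\,\mathbb P_\sigma(E)\le e^2p_I$. Summing over all parts,

$$\Pr(F)\le e^2\sum_{I\subseteq W}Q^{|I|}p_I=e^2\Big(\frac12+\frac14\Big)^k.\qquad∎$$

### 4.3 The Lower Bound

*Proof of Theorem 4.1 for belief samples.* Let $\tau$ be the stopping block of the appended episode. It is geometric with parameter $1/B$ under every policy. By Lemma 4.2, the expected value of the output policy is

$$\mathbb E\Big[\Big(1-\frac{\tau L}H\Big)_+\frac{1+\mu_\tau}2\Big].$$

Perfect play attains $\mu_m^*=1-(1-\eta)^m\ge\mu_m$, and $\mu_m^*\ge\eta m/2$ for $m\le B$.

Our assumptions give $B\ge64k$. The event $B/4\le\tau\le B/2$ has probability at least $(B/4-1)/(2B)\ge1/10$. By Lemma 4.4, with probability at least $1/20$ this event occurs and there is no perfect run of length $k$, in which case $\mu_\tau\le4k\eta$. The suboptimality, averaged over $\sigma$, is therefore at least

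$$\frac1{20}\cdot\frac14\Big(\frac{\eta B}8-4k\eta\Big)\ge\frac{\eta B}{1280}>\varepsilon.\qquad∎$$

The theorem applies to every learner, including an actor-critic whose history-state critic is fed belief samples.

## 5 Calibrated Asymmetric Learning

In this section, we construct a learner that matches the lower bound.

Number the steps of all episodes $i=1,\dots,n$, where now $n=KH$. If step $i$ is time $t$ of its episode, let $b_i=b(h_t)$. Let $x_i\in\mathbb R^S$ indicate $\tilde s_t$, and let $y_i\in\mathbb R^{SO}$ indicate $(o_t,\tilde s_{t+1})$.

Our actions will not depend on the samples of the current episode. So $x_i$ has conditional mean $b_i$ given all earlier data and $a_i$. Given these and $x_i$, the vector $y_i$ has conditional mean $P_{a_i}^\top b_i$.

This is a linear regression with unobserved regressors. Regressing $y_i$ on $x_i$ is generally inconsistent. Regressing on an estimated belief carries the estimation error into the coefficients. We avoid both problems by choosing estimates whose errors are nearly orthogonal to the estimates themselves.

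### 5.1 From Samples to Features

Given forecasts $z_j\in\Delta\mathcal S$, let

$$Z_{i,a}=I+\sum_{j\le i,\ a_j=a}z_jz_j^\top,\qquad \beta^2=S\log(1+n)+2\log(2KA2^{SO}).$$

Note that $\log\det Z_{i,a}\le S\log(1+n)$.

**Lemma 5.1.** *One can choose each $z_i$ from the earlier data, the current history and $a_i$, without reading $x_i$, so that the following hold.*

*(Calibration.) For every $i$, $a$ and $w\in[-1,1]^S$,*

$$\Big\|\sum_{j\le i,\ a_j=a}z_j\,(x_j-z_j)^\top w\Big\|_{Z_{i,a}^{-1}}\le\beta.\tag{3}$$

*(Accuracy.) If each episode follows a policy chosen before that episode, then*

$$\mathbb E\sum_{i=1}^n\|b_i-z_i\|_1\lesssim\sqrt{nS^2AO\log(2nSO)}.\tag{4}$$

*Proof.* Let $G=nHSO$. Let $\Theta$ be the set of models whose initial distribution and kernel rows are proportional to vectors with entries in $\{1,\dots,G+1\}$. Then $\log|\Theta|\le2S^2AO\log(G+1)$. Write $b_i^\theta$ for the belief of model $\theta$ at the history of step $i$. It has full support.

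For $\theta\in\Theta$, $a\in\mathcal A$ and $w\in\{\pm1\}^S$, define

$$C_i^\theta=\prod_{j\le i}\frac{b_j^\theta(x_j)}{z_j(x_j)},$$

$$C_i^{a,w}=\mathbb E_{v\sim\mathcal N(0,I)}\exp\sum_{j\le i,\ a_j=a}\Big[(v^\top z_j)(x_j-z_j)^\top w-\tfrac12(v^\top z_j)^2\Big].$$

If $g$ denotes the vector inside the norm in (3), Gaussian integration gives

$$C_i^{a,w}=(\det Z_{i,a})^{-1/2}\exp\big(\tfrac12\|g\|^2_{Z_{i,a}^{-1}}\big).\tag{5}$$

Let $C_i$ be half the average of the $C_i^\theta$ plus half the average of the $C_i^{a,w}$. Then $C_0=1$. We choose the forecasts so that $C_i$ never increases.

Let $C(z,s)$ be the value of $C_i$ if $z_i=z$ and $x_i=s$. It is continuous in $z$ as a function into $(0,\infty]$, and is infinite when $z(s)=0$. For every $z$,

$$\sum_{s:\,z(s)>0}z(s)\,C(z,s)\le C_{i-1}.$$

For the terms $C^\theta$ this holds because $b_i^\theta$ sums to one. For the terms $C^{a,w}$ it is Hoeffding's lemma.

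Every $z$ therefore lies in the closed set $\{z:C(z,s)\le C_{i-1}\}$ for some $s$ in its support. The Knaster–Kuratowski–Mazurkiewicz lemma [14] states that closed subsets of a simplex with this covering property have a common point. Take such a point as $z_i$. Then $C_i\le1$ for all $i$, whatever the samples are.

It follows that $C_i^{a,w}\le2A2^S$. By (5), inequality (3) holds at the vertices of the cube, and by convexity it holds on the whole cube.

It also follows that $\log C_n^\theta\le\log(2|\Theta|)$ for every $\theta$. Taking expectations,

$$\sum_i\mathbb E\,\mathrm{KL}(b_i\|z_i)\le\log(2|\Theta|)+\sum_i\mathbb E\,\mathrm{KL}(b_i\|b_i^\theta).$$

Choose $\theta$ by replacing each probability $q$ of the true model with $\lfloor Gq\rfloor+1$ and normalizing. Each true probability is at most $1+SO/G$ times its replacement. For $t<H$, the two laws of $(h_t,s_t)$ under any policy thus have divergence at most $HSO/G=1/n$. By the chain rule, the last sum is at most $1$. Pinsker's inequality and Cauchy–Schwarz now give (4). ∎

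Calibration is the source of the sharp rate. The complexity $S^2AO$ of the whole model enters only (4), while the squared confidence radius $\beta^2$ is only $\tilde O(SO)$.

### 5.2 Learning from Belief Samples

**Algorithm 1.** For episodes $k=1,\dots,K$:

1. Let $Z_a^k$ be the matrices at the start of the episode. Let $\mathcal C_k$ contain the kernels $P'$ such that, for all $a$ and all $u\in\{\pm1\}^{SO}$,
$$\Big\|\sum_{\text{past }i:\ a_i=a}z_i\,\big(y_i^\top u-z_i^\top P_a'u\big)\Big\|_{(Z_a^k)^{-1}}\le3\beta.$$
2. Choose $P^k\in\mathcal C_k$ and a deterministic policy $\pi_k$ to maximize $J_{P^k}(\pi_k)$. If $\mathcal C_k$ is empty, choose any policy.
3. Run $\pi_k$. Then process its steps in order to compute the forecasts of Lemma 5.1.

Output a uniformly random one of $\pi_1,\dots,\pi_K$.

**Theorem 5.2.** *For every POMDP, Algorithm 1 satisfies*

$$\mathbb E\sum_{k=1}^K\big[\max_\pi J_P(\pi)-J_P(\pi_k)\big]\lesssim\big(\sqrt{KHS^2AO}+HSA\big)\log(2KHSAO).$$

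*Consequently, $N_{\rm sample}\lesssim\iota^2HS^2AO/\varepsilon^2$.*

*Proof.* We use the self-normalized inequality of [1, Theorem 1]. Suppose that $z_j$ is predictable, and that $\xi_j$ is conditionally centered and confined to a predictable interval of length $2$. Let $Z_i=I+\sum_{j\le i}z_jz_j^\top$. Then, with probability at least $1-\delta$, for all $i$,

$$\Big\|\sum_{j\le i}z_j\xi_j\Big\|^2_{Z_i^{-1}}\le\log\det Z_i+2\log(1/\delta).$$

*The true kernel is feasible.* Fix $a$ and $u$, and put $w=P_au\in[-1,1]^S$. At steps with $a_i=a$,

$$y_i^\top u-z_i^\top w=(y_i^\top u-b_i^\top w)+(b_i-x_i)^\top w+(x_i-z_i)^\top w.$$

The first term is a martingale difference for the filtration that has revealed $a_i$ and $x_i$. The second is one for the filtration that has revealed $a_i$ but not $x_i$. The forecast $z_i$ is predictable for both.

Apply the inequality to each of these terms with $\delta=1/(2KA2^{SO})$, and apply (3) to the third. A union bound shows that $P\in\mathcal C_k$ for all $k$ with probability at least $1-1/K$.

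*Feasible kernels are close on the forecasts.* Suppose $P,P^k\in\mathcal C_k$. Put $Z=Z_a^k$ and $w=(P_a-P_a^k)u$. Subtracting the two constraints gives $\|(Z-I)w\|_{Z^{-1}}\le6\beta$. Hence $\|w\|_Z\le6\beta+2\sqrt S\le8\beta$. Maximizing over $u$, we obtain, for every $z\in\Delta\mathcal S$,

$$\tfrac12\|(P_a-P_a^k)^\top z\|_1\le\min\{1,\,4\beta\|z\|_{Z^{-1}}\}.\tag{6}$$

*Value error.* Let $V(h,s)\in[0,1]$ be the history-state value function [3] of $\pi_k$ in $P^k$, with rewards divided by $H$. Telescoping its Bellman equation along a trajectory of $P$ gives

$$J_{P^k}(\pi_k)-J_P(\pi_k)=\sum_t\mathbb E_P^{\pi_k}\sum_{o,s'}(P^k-P)(o,s'\mid s_t,a_t)\,V(h_ta_to,s').$$

Average $s_t$ over $b(h_t)$. The resulting signed measure on $(o,s')$ has total mass zero, so each term is at most $\frac12\mathbb E\|(P^k_{a_t}-P_{a_t})^\top b(h_t)\|_1$.

When $P\in\mathcal C_k$, we have $J_{P^k}(\pi_k)\ge\max_\pi J_P(\pi)$. By (6), the suboptimality of $\pi_k$ is then at most the conditional expectation of

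$$\sum_{i\text{ in episode }k}\Big(\|b_i-z_i\|_1+\min\big\{1,\,4\beta\|z_i\|_{(Z^k_{a_i})^{-1}}\big\}\Big).\tag{7}$$

*Summation.* There are at most $SA\log_2(1+n)$ pairs $(k,a)$ with $\det Z_a^{k+1}>2\det Z_a^k$. Each contributes at most $H$ to the second term of (7).

For every other pair, $Z_a^{k+1}\preceq2Z_a^k$. Summing over its steps,

$$\sum_i\|z_i\|^2_{(Z_a^k)^{-1}}\le2\operatorname{tr}\big(I-(Z_a^{k+1})^{-1}Z_a^k\big)\le2\log\frac{\det Z_a^{k+1}}{\det Z_a^k}.$$

These sums total at most $2SA\log(1+n)$. By Cauchy–Schwarz, the expected regret is at most

$$1+\mathbb E\sum_i\|b_i-z_i\|_1+HSA\log_2(1+n)+4\beta\sqrt{2nSA\log(1+n)}.$$

Substituting (4) and $n=KH$ gives the regret bound. Dividing by $K$ gives the bound on $N_{\rm sample}$. ∎

### 5.3 Interpretations of State

It remains to state the benchmark, which is proved in Appendix A.2.

**Theorem 5.3.** *Both $N_{\rm state}$ and $N_{\rm pair}$ are $\lesssim\iota^2S^2AO/\varepsilon^2$.*

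Theorems 4.1, 5.2 and 5.3 together give our main result.

**Corollary 5.4.** *Under the assumptions of Theorem 4.1,*

$$N_{\rm state}=\tilde\Theta\Big(\frac{S^2AO}{\varepsilon^2}\Big),\qquad N_{\rm sample}=\tilde\Theta\Big(\frac{HS^2AO}{\varepsilon^2}\Big).$$

**State as a Feature.** Without privileged signals, POMDPs can require exponentially many episodes in the horizon [15]. Belief samples remove this barrier, and they lose nothing in the dependence on $S$, $A$, $O$ or $\varepsilon$. To this extent the conjecture of [3] is right. Lemma 5.1 makes its mechanism explicit by converting the samples into features on which linear regression works.

**State as Information.** Full equivalence fails. Equality of the laws of $(h_t,s_t)$ and $(h_t,\tilde s_t)$ covers each individual gradient term computed from an exact critic. It does not cover learning, which also draws on the relation between consecutive states.

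**State as a Coupling.** Sampled pairs attain the true-state rate, although they need not contain a true state or agree where they overlap. Thus the identity of the state is dispensable, as [3] argued, provided that each sampled state comes with a successor.

## 6 Factored POMDPs

Theorem 5.2 is polynomial in $S$, but simulator states usually have many components. We now show that true states let the learner exploit this structure when even exact beliefs do not.

A *factored POMDP* here has $d$ state bits and three actions. The next bits are conditionally independent. Each depends on the action and on at most four current bits, according to a known graph. The observation is a designated bit of the next state.

**Theorem 6.1.** *Over factored POMDPs, $N_{\rm state}\lesssim d\log^2(dH/\varepsilon)/\varepsilon^2$. If $d=5r-1$ for a power of two $r\ge2$, and $H\ge4r$, then for $\varepsilon=1/8$,*

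$$N_{\rm sample}\ge N_{\rm belief}\ge\frac{2^r-1}{4H}-1.$$

*Proof.* The upper bound is proved in Appendix A.2. An exact belief can be sampled, so $N_{\rm sample}\ge N_{\rm belief}$.

For the lower bound, draw a uniform nonzero key $\sigma\in\{0,1\}^r$. The state consists of four $r$-bit strings $u,\rho,z,y$ and the $r-1$ internal nodes of a complete binary tree with leaves $y$. The three actions shift a $0$ into $u$, shift a $1$ into $u$, or leave $u$ unchanged. The strings $\rho,z$ are redrawn uniformly at every step. With cyclic indices,

$$y_i'=\rho_i(u_i\oplus\sigma_i)\oplus z_i\oplus z_{i+1}.$$

Each internal node becomes the parity of the current values of its children. The root is observed, and the reward is $1$ when the root is $0$, and $0$ otherwise. Initially $u=0$, the root is $0$, and all other bits are independent and fair.

The root at time $t+1+\log_2r$ equals $\langle\rho_t,u_t\oplus\sigma\rangle$ modulo $2$, and $\rho_t$ is independent of $u_t$. Up to an additive constant, the value of a policy is therefore

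$$\frac1{2H}\sum_{t\le H-2-\log_2r}\Pr(u_t=\sigma).$$

Entering the key and holding it makes this quantity at least $(H-2r)/(2H)\ge1/4$.

Suppose $u\ne\sigma$. The masks $(z_i\oplus z_{i+1})_i$ are uniform among strings of even parity, and $\langle\rho,u\oplus\sigma\rangle$ is fair. So $y'$ is uniform. Each new level of the tree is a surjective linear image of the level below it, and these updates read disjoint sets of bits.

By induction, until $u$ first equals $\sigma$, each observation is a fair bit, and the belief makes every bit other than $u$ and the root independent and fair. The learner's transcript up to that time can thus be generated without knowing $\sigma$.

The $K$ training episodes and one run of the output policy try at most $(K+1)H$ keys. The expected suboptimality is at least

$$\frac14-\frac{(K+1)H}{2(2^r-1)},$$

which exceeds $1/8$ whenever $(K+1)H<(2^r-1)/4$. ∎

In this family, a true transition reveals $\sigma_i$ whenever $\rho_i=1$. A single episode with true states identifies the key with probability at least $1-r2^{-H}$.

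## 7 Conclusions

We determined the statistical cost of replacing latent states with belief samples. In finite POMDPs it is a factor of the horizon, up to logarithms, and sampling transitions removes it. In factored POMDPs it is exponential, even for a learner with a perfect filter. The benefit of privileged states therefore cannot be explained entirely by their role as features of the belief.

Our upper bounds use fixed points and optimistic planning. It remains open whether an incremental actor-critic method can attain them. The minimax rate for exact beliefs in finite POMDPs is also open.

## A Additional Lemmas and Proofs

### A.1 Proof of Theorem 4.1 for True States

Modify the relay POMDP in three ways. Stop with certainty after the first block. In the transfer, use a fresh fair sign in place of the old $x$. Set $\eta=65\varepsilon$.

The value of a policy is now $(1-L/H)(1+\eta\,\mathbb Eg_1)/2$. Since $L\le H/2$, its suboptimality is at least $\eta/16$ times the probability that the block is imperfect.

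For the output policy, let $f_c(q)$ be the probability of playing $a=\bar a$ and answering $c$, given the request $q$. These numbers are determined by the policy alone, and $f_0(q)+f_1(q)\le1$. Let $\sigma^q$ be $\sigma$ with bit $q$ flipped, and let $\mathbb P_\sigma$ be the law of the training transcript. For uniform $\sigma$ and $q$, the probability of a perfect block is

$$\mathbb E\,f_{\sigma(q)}(q)\le\tfrac12+\tfrac12\,\mathbb E_{\sigma,q}\,\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^q}).$$

Even with true states visible, these two models differ only in the signs drawn at a passing transfer with query $q$. Each such transfer contributes divergence $\frac\eta2\log\frac{1+\eta}{1-\eta}\le2\eta^2$. There are $K$ transfers in total. The chain rule, Pinsker's inequality and Jensen's inequality bound the average total variation by $\eta\sqrt{K/Q}$.

If $K\le Q/(4\eta^2)$, the block is imperfect with probability at least $1/4$. The suboptimality is then at least $\eta/64>\varepsilon$. ∎

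### A.2 Upper Bounds for True States and Sampled Pairs

Write $D^2(p,q)=\frac12\sum(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance. The next lemma is a stopped form of its known subadditivity [10, 13].

**Lemma A.1.** *Suppose $D^2\big(P(\cdot\mid s,a),P'(\cdot\mid s,a)\big)\le f(s,a)$ for all $s,a$. Let $X=\sum_{t<H}f(s_t,a_t)$ and $m=\mathbb E_P^\pi\min(1,X)$. Then $|J_P(\pi)-J_{P'}(\pi)|\le7\sqrt m$.*

*Proof.* Let $\tau$ be the first $t$ at which the partial sum of $X$ through $t$ exceeds $1$, with $\tau=H$ if there is none. Define

$$\xi_t=\mathbf 1[t<\tau]\Big(\sqrt{(P'/P)(o_t,s_{t+1}\mid s_t,a_t)}-1\Big).$$

Given the trajectory through $(s_t,a_t)$, on $\{t<\tau\}$ this variable has mean $-D^2$ and second moment at most $2D^2$, where $D^2$ is the distance between the two current rows. Therefore

$$\mathbb E\sum_t\xi_t^2\le2m,\qquad\mathbb E\Big|\sum_t\xi_t\Big|\le\sqrt{2m}+m.$$

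We also have

$$\Big(1-\prod_t(1+\xi_t)\Big)_+\le\Big|\sum_t\xi_t\Big|+4\sum_t\xi_t^2.$$

This is immediate if some $\xi_t<-1/2$. Otherwise it follows from $\log(1+\xi)\ge\xi-\xi^2$.

Let $\Lambda$ be the likelihood ratio of the full trajectory. On $\{X\le1\}$, we have $\sqrt\Lambda=\prod_t(1+\xi_t)$. The total variation between the trajectory laws is thus

$$\mathbb E(1-\Lambda)_+\le\Pr(X>1)+2\big(\sqrt{2m}+9m\big)\le2\sqrt{2m}+19m.$$

It is also at most $1$, and the smaller of these bounds is at most $7\sqrt m$. Returns lie in $[0,1]$, so the claim follows. ∎

*Proof of Theorem 5.3.* Record the tuples $(\tilde s_t,a_t,o_t,\tilde s_t')$, taking $(\tilde s_t,\tilde s_t')=(s_t,s_{t+1})$ under the state protocol. In both protocols, given the earlier records and $(\tilde s_t,a_t)$, the outcome $(o_t,\tilde s_t')$ has law $P(\cdot\mid\tilde s_t,a_t)$. The successive outcomes recorded for each $(s,a)$ can therefore be regarded as an i.i.d. sequence.

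The method of types [16, Theorem 11.2.1] states that the empirical law $\hat p$ of $j$ samples from $p$ on $Y$ points satisfies $\Pr(\mathrm{KL}(\hat p\|p)>x)\le(j+1)^Ye^{-jx}$. Let $n_k(s,a)$ be the count before episode $k$, and put

$$\zeta=SO\log(1+KH)+\log(2K^2HSA).$$

Since $D^2\le\mathrm{KL}/2$, with probability at least $1-1/K$, every row of $P$ is always within squared Hellinger distance $\zeta/(n_k(s,a)+1)$ of its empirical law.

In each episode, maximize the value jointly over policies and kernels satisfying these constraints. Any two such kernels satisfy the hypothesis of Lemma A.1 with

$$f_k(s,a)=\min\Big\{1,\frac{4\zeta}{n_k(s,a)+1}\Big\}.$$

Let $X_k$ and $\tilde X_k$ be the sums of $f_k$ over the true and the recorded state-action pairs of episode $k$. We claim that, given the earlier episodes,

$$\mathbb E\min(1,X_k)\le6\,\mathbb E\min(1,\tilde X_k).\tag{8}$$

This is trivial for true states. For pairs, let $Y_t=\mathbb E[f_k(s_t,a_t)\mid h_t,a_t]$ and $Y=\sum_tY_t$. Stopping just before the partial sums of $Y$ exceed $1$ gives

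$$\mathbb E\min(1,X_k)\le\mathbb E\min(1,Y)+\Pr(Y>1)\le2\,\mathbb E\min(1,Y).$$

The variable $Y_t$ is also the conditional mean of $f_k(\tilde s_t,a_t)$ given the earlier records and $a_t$. Stopping just after the partial sums of $\tilde X_k$ exceed $1$, and using $f_k\le1$, gives

$$\mathbb E\min(1,Y)\le2\,\mathbb E\min(1,\tilde X_k)+\Pr(\tilde X_k>1)\le3\,\mathbb E\min(1,\tilde X_k).$$

This proves (8).

Since $\min(1,x)\le2\log(1+x)$,

$$\sum_k\min(1,\tilde X_k)\le4\zeta\sum_{k,s,a}\min\Big\{1,\frac{n_{k+1}(s,a)-n_k(s,a)}{n_k(s,a)+1}\Big\}\le8\zeta SA\log(1+KH).$$

By optimism, Lemma A.1, (8) and Cauchy–Schwarz, the expected regret is at most $1+7\sqrt{48K\zeta SA\log(1+KH)}$. Outputting a uniformly random one of the policies played proves the theorem. ∎

*Proof of the upper bound in Theorem 6.1.* Keep one count and one confidence set for each choice of bit, parent values and action. There are at most $48d$ such cells, each with two outcomes, so we may take $\zeta\lesssim\log(2dKH)$.

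Squared Hellinger distance is subadditive over product distributions. Lemma A.1 therefore applies with $f_k(s,a)$ equal to the sum of $4\zeta/(n_k+1)$ over the $d$ cells used by $(s,a)$. The last display above holds with $48d$ in place of $SA$. The expected regret is thus $\lesssim\sqrt{Kd}\,\log(2dKH)$, which gives the stated bound. ∎
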